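# The Exponent of the Minimum Covariance Determinant Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) estimator is defined by the $h$ of $n$ points in $\mathbb R^d$ whose covariance matrix has the least determinant. Wang and Xie compute it with $O(n^{d(d+3)/2})$ arithmetic operations. We show that its complexity in every fixed dimension $d\ge2$ is governed by the exponent $p=d(d+3)/2-1$. First, a randomized algorithm that never errs finds an optimal subset in expected time $n^{p+\varepsilon}L^{O(1)}$ for arbitrary $L$-bit integer data and any fixed $\varepsilon>0$. Second, an algorithm with running time $O(n^{p-\varepsilon})$ would give an exponential improvement over exhaustive search for satisfiability with clauses of nearly linear width. This holds even for $O(\log n)$-bit data and relative error $n^{-2}$. Third, with no complexity assumption, the largest number of subsets that no single exchange improves has exponent exactly $p$. The upper bounds combine an exchange inequality with a zone bound for families of small covering number. The lower bounds encode formulas in a discretization of the uniform distribution on a ball.

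**Keywords.** Minimum covariance determinant, exact algorithms, fixed-dimensional optimization, hyperplane arrangements, conditional lower bounds, local optima.

## 1 Introduction

### 1.1 Problem formulation

Fix $d\ge2$. The input is a cardinality $h$ with $d+1\le h\le n$ and points $\boldsymbol v_1,\dots,\boldsymbol v_n\in\mathbb Z^d$ whose coordinates have absolute value at most $2^L$, where $L\ge2$. Points may coincide or be affinely dependent. For $S\subseteq[n]$, let $\mu_S$ be the mean of the selected points, and put

$$\Sigma_S=\sum_{i\in S}(\boldsymbol v_i-\mu_S)(\boldsymbol v_i-\mu_S)^\top,\qquad C_S=\Sigma_S/|S|,\qquad v(S)=\det(C_S)^{1/d}.$$

The minimum covariance determinant (MCD) problem is

$$v^\star=\min\{v(S):S\subseteq[n],\ |S|=h\}.\tag{1}$$

As in Wang and Xie [1], we use $z_i=(\boldsymbol v_i^\top,1)^\top$ and $Z_S=\sum_{i\in S}z_iz_i^\top$, which satisfy $\det Z_S=|S|^{d+1}\det C_S$. A feasible subset is *locally optimal* if no exchange of one selected and one excluded index decreases $v(S)$. Throughout,

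$$D=\frac{d(d+3)}2,\qquad p=D-1.$$

Ellipsoids have $D$ parameters, and ellipsoids of a given volume have $p$ parameters.

### 1.2 Applications

The MCD estimator of Rousseeuw [2] is a standard tool for robust covariance estimation and outlier detection [3]. Its breakdown point is maximized at $h=\lfloor(n+d+1)/2\rfloor$. Wang and Xie [1] also use it to shape conformal prediction regions. It is usually computed by local improvement from many starts [4, 5]. Two questions are relevant to all these uses: how much a guaranteed optimum costs, and how many local optima a search may face. We determine the exponent for both, conditionally for the first and unconditionally for the second.

### 1.3 Relevant literature

Bernholt and Fischer [6] prove that (1) is NP-hard when $d$ varies. For fixed $d$ and data in general position, they solve it with $O(n^{D+1})$ operations. Wang and Xie [1] obtain $O(n^D)$ operations for arbitrary data by enumerating a zonotope. To our knowledge, this is the best previous bound.

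Both methods enumerate subsets cut off by quadrics. Leroux and Rademacher [7] show that a generic planar set has $\Theta(n^4)$ halving conics, which is the order $n^p$ for $d=2$. For $d\ge3$, their estimates pass through the higher-dimensional $k$-set problem and exceed $n^p$ by a fixed power. Our argument uses optimality in place of a bound on $k$-sets. The analysis adapts the zone induction of Edelsbrunner et al. [8], the popular faces of Aronov et al. [9], and the sampling method of Clarkson and Shor [10].

For robust regression, conditional lower bounds with an exponent linear in $d$ follow from affine degeneracy testing [11]. Our reduction starts from satisfiability and uses the classical encoding of assignments by residues modulo primes [12]. The main difficulty is to carry this arithmetic through all $p$ nonlinear parameters of an ellipsoid with only $n$ points.

### 1.4 Summary of contributions

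We prove the following results for every fixed $d\ge2$ and $\varepsilon>0$.

1. Problem (1) can be solved exactly in expected time $n^{p+\varepsilon}L^{O(1)}$ (Theorem 1). For $d=2,3,4$, the exponent $p$ equals $4,8,13$.

2. No algorithm runs in time $O(n^{p-\varepsilon})$ unless formulas with $N$ variables and clause width $N/\log^2N$ can be decided exponentially faster than $2^N$ (Theorem 2). This holds for $L=O(\log n)$, the maximum-breakdown value of $h$, and approximation ratio $1+n^{-2}$.

3. An instance in general position has at most $n^{p+\varepsilon}L^{O(1)}$ locally optimal subsets. Some such instances with $L=O(\log n)$ have at least $n^{p-\varepsilon}$ (Theorem 3).

**Organization.** Section 2 constructs short lists that approximate an optimal subset. Section 3 turns them into an exact algorithm. Section 4 proves the lower bound, Section 5 counts local optima, and Section 6 concludes.

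**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. The distance between two sets is the size of their symmetric difference. Put $\bar L=L+\log n$. The notation $\tilde O$ hides constant powers of $\bar L$. Implicit constants depend only on $d$ in Section 2, and may also depend on fixed accuracy parameters afterward. Let $\mathcal P$ be the $(D+1)$-dimensional space of polynomials of degree at most two on $\mathbb R^d$. For $f\in\mathcal P$, we write $f(i)$ for its value at the $i$th data point.

## 2 Candidate lists from exchange inequalities

Locating an ellipsoid to relative accuracy $1/u$ ordinarily takes $u^D$ guesses. We show that $\tilde O(u^p)$ guesses suffice for an optimal subset. Optimality makes the subset insensitive to all but $d$ of the parameters. Data points fix those $d$, the cardinality constraint fixes one more, and a grid covers the rest.

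### 2.1 General position

Assume $n>D+1$. The data are in *general position* if no nonzero member of $\mathcal P$ vanishes at $D+1$ data points and no hyperplane contains $d+1$ data points.

**Lemma 1** (Perturbation)**.** *There is a constant $C$ such that, for every integer $G\ge2^{C\bar L}$, the points $G\boldsymbol v_i+(i,i^3,\dots,i^{3^{d-1}})^\top$ are in general position. Every optimal subset for these points is optimal for the original data.*

*Proof.* Each determinant expressing general position is an integer polynomial in $G$ with coefficients of size $2^{O(\bar L)}$. Its constant term is a generalized Vandermonde determinant with distinct positive nodes and distinct exponents, so it is nonzero. Cauchy's root bound proves the first claim. The new value of $\det Z_S$ is $G^{2d}$ times the old value, with error at most $2^{O(\bar L)}G^{2d-1}$. The old values are integers, which proves the second claim. □

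The perturbation increases $\bar L$ by a constant factor. We therefore assume general position in Sections 2 and 3.

### 2.2 The margin of an optimal subset

Fix an optimal subset $S^\star$, and write $\mu=\mu_{S^\star}$ and $\Sigma=\Sigma_{S^\star}$. Define

$$\lambda=\max_{i\in S^\star}(\boldsymbol v_i-\mu)^\top\Sigma^{-1}(\boldsymbol v_i-\mu),\qquad y=(\lambda\Sigma)^{-1/2}(x-\mu).$$

In the coordinates $y$, the data satisfy

$$\sum_{i\in S^\star}y_i=0,\qquad\lambda\sum_{i\in S^\star}y_iy_i^\top=I,\qquad\max_{i\in S^\star}|y_i|=1.\tag{2}$$

Taking traces gives $\lambda\ge d/h$. Put $a_i=(\sqrt\lambda\,y_i^\top,1/\sqrt h)^\top$ and $A_i=a_ia_i^\top$, so that $\sum_{i\in S^\star}A_i=I$.

If an exchange changes this sum by $\Delta$, optimality gives $\det(I+\Delta)\ge1$. A single exchange has $\Delta\ne0$, and hence $\operatorname{tr}\Delta>0$. Thus $|y_j|>1$ for every $j\notin S^\star$. Moreover, $\log(1+x)\le x-x^2/4$ on $(-1,1]$, so

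$$\operatorname{tr}\Delta\ge\tfrac14\|\Delta\|_F^2\qquad\text{whenever }\Delta\preceq I.\tag{3}$$

Let $Q^\star=|y|^2-1$. For $f=y^\top Hy+b^\top y+c$ with $H$ symmetric, define

$$\|f\|^2=\lambda^{-2}\|H\|_F^2+h^2|b|^2+\lambda^{-2}c^2.\tag{4}$$

**Lemma 2** (Margin in all but $d$ directions)**.** *Let $m\ge1$ be an integer with $m\lambda\le1/5$. There are a polynomial $Q_0\in\mathcal P$ with $\|Q_0-Q^\star\|=O(m)$, a subspace $\mathcal M\subset\mathcal P$ of codimension $d$, and a set $X\subseteq[n]$ of size $O((m-1)\bar L)$ defined by three quadratic inequalities, such that every $j\notin X$ satisfies the following.*

*(a) $Q_0(j)<0$ exactly when $j\in S^\star$, and $2^{-O(\bar L)}\le|Q_0(j)|\le2^{O(\bar L)}$.*

*(b) $|f(j)|\le400\,\|f\|\,|Q_0(j)|/m$ for all $f\in\mathcal M$.*

*For $m=1$, it suffices that $S^\star$ be locally optimal.*

*Proof.* **Step 1. Definitions.** Let $E$ consist of $m$ indices of $S^\star$ with largest $|y_i|$, and put

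$$\bar A=\frac1m\sum_{i\in E}A_i,\qquad\tau=\max\Big\{1-m\lambda,\ \min_{i\in E}|y_i|^2\Big\}\in[4/5,1].$$

Among the indices $j$ with $1<|y_j|\le2$, let $j_0$ minimize $\|A_j-\bar A\|_F$, and set $y_0=y_{j_0}$. If there is no such index, take any $y_0$ of norm $3/2$. Define

$$P=|y|^2-\tau,\qquad\omega=\lambda\big(|y|^2|y_0|^2-(y^\top y_0)^2\big)+\frac{|y-y_0|^2}h,\qquad Q_0=P-\frac{m\omega}{50}.$$

Since $\|\omega\|=O(1)$, we have $\|Q_0-Q^\star\|=O(m)$. Let $X$ contain the indices with $\tau<|y_j|^2\le1$ and the indices with $|y_j|>1$ and $P(j)<m\omega(j)/25$. There are at most $m-1$ of the first kind. Call those of the second kind *violators*.

**Step 2. Counting violators.** For $|y_j|>1$, we have $\omega(j)\le13\lambda|y_j|^2$. If $\tau=1-m\lambda$, then $P(j)\ge m\lambda|y_j|^2$, and there are no violators. We may thus assume $\tau=\min_{i\in E}|y_i|^2$. An index with $|y_j|>2$ has $P(j)\ge\frac34|y_j|^2$ and is not a violator. Neither is $j_0$. For a violator $j$, the choice of $j_0$ gives

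$$\lambda\omega(j)=|a_j|^2|a_{j_0}|^2-(a_j^\top a_{j_0})^2\le\tfrac12\|A_j-A_{j_0}\|_F^2\le2\|A_j-\bar A\|_F^2.$$

The left side is a positive rational number with $O(\bar L)$ bits. Hence the matrices $A_j-\bar A$ have norms between $2^{-O(\bar L)}$ and $O(1)$. They can be covered by $O(\bar L)$ balls, each with radius equal to one quarter of the norm of its center.

Suppose that one ball, whose center has norm $\sigma$, contains a set $J$ of $m$ violators. Exchange $E$ for $J$. Then $\Delta=\sum_{j\in J}(A_j-\bar A)\preceq5m\lambda I\preceq I$, and (3) yields

$$\frac9{64}m^2\sigma^2\le\operatorname{tr}\Delta\le\lambda\sum_{j\in J}P(j)<\frac{2m^2}{25}\Big(\frac{5\sigma}4\Big)^2=\frac18m^2\sigma^2.$$

This contradiction proves the bound on $|X|$. For $m=1$, only single exchanges were used.

**Step 3. Properties (a) and (b).** For $j\notin X$, the definition of $X$ shows that $Q_0(j)$ has the stated sign and that

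$$|Q_0(j)|\ge\big(|P(j)|+m\omega(j)\big)/100.\tag{5}$$

Each $|y_j|^2$ is rational with $O(\bar L)$ bits. For $j\notin S^\star$ we have $P(j)\ge|y_j|^2-1$, and for $j\in S^\star$ we have $\omega(j)\ge(|y_0|-1)^2/h$. This proves (a).

Let $\mathcal M$ consist of the polynomials $f=\alpha P+(y-y_0)^\top H(y-y_0)$ with $H$ symmetric. Since $P(y_0)\ne0$, its dimension is $1+d(d+1)/2=D+1-d$.

Suppose $\|f\|\le1$. The linear coefficient gives $|Hy_0|\le1/(2h)$. The constant coefficient then gives $|\alpha|\le3\lambda$, and the quadratic coefficient shows that $H$ has operator norm at most $4\lambda$. Split $w=y-y_0$ into components $w_\parallel$ and $w_\perp$ parallel and orthogonal to $y_0$. Then

$$|w^\top Hw|=|w_\perp^\top Hw_\perp+(w+w_\perp)^\top Hw_\parallel|\le4\lambda|w_\perp|^2+|w|^2/h\le4\omega.$$

Thus $|f|\le3\lambda|P|+4\omega\le4(|P|+m\omega)/m$, and (5) proves (b). □

### 2.3 Lists for a subproblem

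A *subproblem* is a pair of disjoint sets $F,U\subseteq[n]$ with $|F|\le h\le|F|+|U|$. It *contains* $S$ if $F\subseteq S\subseteq F\cup U$. We write $t=|U|$ and $k=h-|F|$.

**Proposition 1** (Candidate lists)**.** *There is a constant $c_0>0$ with the following property. Given $Z_F$, $U$, and an integer $u\in[t]$, a list $\mathcal L_u$ of $\tilde O(u^p)$ subsets of $U$ can be computed deterministically in time $t(u\bar L)^{O(1)}$. If the subproblem contains $S^\star$, and either $t\lambda\le c_0$ or $t\lambda\ge c_0u$, then some member of $\mathcal L_u$ is within distance $O(\bar Lt/u)$ of $S^\star\cap U$.*

The construction does not need to know $\lambda$. It forms a list for each case and takes the union.

### 2.4 Proof of Proposition 1

Let $T=S^\star\cap U$ and $m=\lceil t/u\rceil$. Call a subset of $U$ *simple* if it is defined by a Boolean combination of at most $2d+3$ inequalities of degree at most two. These inequalities are linear in $z_iz_i^\top$, so the deterministic net construction of Matoušek [13] applies. With $O(tu^{O(1)})$ operations, it finds a set $R\subseteq U$ of size $O(u\log2u)$ that meets every simple set with more than $m$ elements.

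**Step 1. The case $t\lambda\ge c_0u$.** For each $B\subseteq R$ with $|B|\le d+1$, list the indices of $U$ whose points lie in

$$\Pi_B=\Big\{\sum_{b\in B}c_b\boldsymbol v_b:\ \sum_{b\in B}c_b=1,\ |c_b|\le1\Big\}.$$

This gives $\tilde O(u^p)$ sets because $d+1\le p$.

Call $i$ *deep* if $|y_i|\le1/(d+1)$. By (2), $\sum_{i\in S^\star}|y_i|^2=d/\lambda=O(m)$, so all but $O(m)$ indices of $T$ are deep. Let $B$ span a simplex of maximum volume among the deep points of $R$. If there are at most $d$ such points, take all of them.

By Cramer's rule, $\Pi_B$ contains every deep point of $R$. By the net property, it misses at most $m$ deep points of $U$. It also lies in $\{|y|\le1\}$. The listed set is therefore within distance $O(m)$ of $T$.

**Step 2. A reference polynomial for $t\lambda\le c_0$.** Compute $g(x)=(x-\mu_F)^\top\Sigma_F^{-1}(x-\mu_F)$, and list $k$ indices of $U$ with smallest $g(i)$. Let $\hat\lambda$ be the $k$th smallest value, and put $\hat Q=g/\hat\lambda-1$. Let $\|\cdot\|'$ be the norm (4) formed with $\mu_F,\Sigma_F,\hat\lambda$ in place of $\mu,\Sigma,\lambda$. Its square is a rational quadratic form. If any of these objects is undefined, the construction stops.

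Assume from now on that $t\lambda\le c_0$ and that the set just listed is not $T$. By (2), the mean $\bar y$ of $F$ has norm $O(t/h)$, and

$$g=\lambda\,(y-\bar y)^\top\big(I+O(t\lambda)\big)(y-\bar y).$$

Some index outside $S^\star$ has $g\le\hat\lambda$, and some index of $S^\star$ has $g\ge\hat\lambda$. Hence $\hat\lambda=\lambda(1+O(t\lambda))$, and

$$\|\hat Q-Q^\star\|=O(t).$$

The coordinates defining the two norms differ by a nearly orthogonal map and a translation of length $O(t/h)$. The translation changes $b$ in (4) by $O(\|H\|_Ft/h)$ and changes $c$ by $O(|b|+\|H\|_F)$. Since $t\lambda\le c_0$ and $1/h\le\lambda$, the two norms agree up to constant factors.

**Step 3. The remaining candidates.** Let $\eta$ be a small constant and $C_1$ a large constant. For each $B\subseteq R$ with $|B|\le d$, choose a rational nonconstant affine function $\ell$ vanishing on $B$. Choose a rational vector $w\ne0$ parallel to the hyperplane $\ell=0$, and define the linear functional

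$$\nu(f)=\partial_w^2f/\partial_w^2\hat Q.$$

For each $b\in B$, let $\beta_b$ range over $O(\bar L)$ signed numbers that approximate every value permitted by Lemma 2(a) within relative error $\eta$, after widening that range by a factor of two. Consider

$$\mathcal A=\{f\in\mathcal P:\ \nu(f)=1,\ f(b)=\beta_b\text{ for all }b\in B\}.$$

Skip this choice if the equations are dependent. Otherwise $\mathcal A$ is invariant under adding multiples of $\ell^2$, and its quotient by that direction has dimension $p-|B|$.

Rational Gram–Schmidt orthogonalization therefore gives a grid of $O(u^{p-|B|})$ polynomials $f\in\mathcal A$ with the following property in the norm $\|\cdot\|'$. Every member of $\mathcal A$ within $C_1t$ of $\hat Q$ is within $\eta m$ of one of the lines $f+\mathbb R\ell^2$.

For each grid polynomial $f$, sort $U$ by $f(i)/\ell(i)^2$, place the at most $d$ zeros of $\ell$ last, and list the first $k$ indices. Each value of $|B|$ contributes $\tilde O(u^{|B|}u^{p-|B|})$ sets. All numbers have $O(\bar L)$ bits. This proves the size and time bounds.

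**Step 4. The correct choice of $B$.** Apply Lemma 2. For $j\in R\setminus X$, regard $\phi_j(f)=f(j)/Q_0(j)$ as a vector in the Euclidean space dual to $(\mathcal P,\|\cdot\|)$. Put $\Gamma=401(D+1)$. Choose $B\subseteq R\setminus X$ to maximize $(m/\Gamma)^{|B|}$ times the volume of the parallelepiped spanned by $(\phi_b)_{b\in B}$, where the empty set has value one.

Deleting an index cannot increase this value, so

$$\Big\|\sum_{b\in B}c_b\phi_b\Big\|\ge\frac\Gamma m\max_{b\in B}|c_b|.\tag{6}$$

Adding an index cannot increase it, so each $\phi_j$ is within $\Gamma/m$ of the span of the $\phi_b$. Exchanging an index cannot increase it, so the projection of $\phi_j$ onto that span has coefficients in $[-1,1]$. Consequently,

$$|\phi_j(f)|\le\sum_{b\in B}|\phi_b(f)|+\frac\Gamma m\|f\|,\qquad j\in R\setminus X,\ f\in\mathcal P.\tag{7}$$

If $|B|>d$, some combination with $\max|c_b|=1$ vanishes on $\mathcal M^\perp$. By Lemma 2(b), its norm is at most $400(D+1)/m$, contradicting (6). Hence $|B|\le d$.

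**Step 5. The correct candidate.** For this $B$, we have $|\nu(f)|=O(\lambda\|f\|)$. Also $\|Q_0-\hat Q\|=O(t)$ and $\|Q_0\|=O(1/\lambda)$. For small $c_0$, the polynomial $Q_1=Q_0/\nu(Q_0)$ thus satisfies

$$\nu(Q_1)=1,\qquad\|Q_1-\hat Q\|=O(t),\qquad\phi_j(Q_1)\in[1/2,2].$$

The projection $f\mapsto f-\nu(f)Q_1$ onto $\ker\nu$ has norm $O(1)$. Composing $\phi_b$ with it changes $\phi_b$ by $O(\lambda)=O(c_0/m)$. For small $c_0$, the composed functionals satisfy (6) with $\Gamma/2$. It follows that any prescribed values $\phi_b(f)\in[-2\eta,2\eta]$ are attained by some $f\in\ker\nu$ with $\|f\|=O(\eta m)$.

Choose $\beta_b$ within relative error $\eta$ of $Q_1(b)$. The equations defining $\mathcal A$ are then independent, and $\mathcal A$ has a member within $O(\eta m)$ of $Q_1$. Hence some grid polynomial $f$ and some real $\alpha$ give a polynomial $Q_2=f-\alpha\ell^2$ with

$$\|Q_2-Q_1\|=O(\eta m),\qquad|\phi_b(Q_2-Q_1)|\le2\eta\quad(b\in B).$$

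For small $\eta$, inequality (7) gives $\phi_j(Q_2)>0$ for all $j\in R\setminus X$. The indices of $U\setminus X$ at which exactly one of $Q_0,Q_2$ is negative form a simple set that misses $R$. There are at most $m$ of them.

The set $T'=\{i\in U:Q_2(i)<0,\ \ell(i)\ne0\}$ is therefore within distance $m+|X|+d$ of $T$. It is an initial segment of the order used for $f$. Since $|T|=k$, the listed initial segment is within distance $2(m+|X|+d)=O(m\bar L)$ of $T$. □

## 3 Exact optimization by pruned subdivision

### 3.1 The algorithm

A *range* of $U$ is a set $\{i\in U:f(i)<0\}$ with $f\in\mathcal P$. After adding a small positive constant, we may assume that $f$ has no zero on $U$. We identify the range with the resulting sign vector.

For $R\subseteq U$, the hyperplanes $\{f:f(i)=0\}$, $i\in R$, form an arrangement on the $D$-dimensional unit sphere of $\mathcal P$. Its $D$-dimensional faces are called cells. When $|R|>D$, general position implies that the cells are simple spherical polytopes. Each $j$-dimensional face lies on exactly $D-j$ hyperplanes and is incident to $2^{D-j}$ cells.

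We triangulate each cell by recursively coning its faces from a vertex. A simple polytope with $e$ vertices yields at most $D!\,e$ simplices, which is its number of flags.

For a simplex $\sigma$, let $U_\sigma$ contain the indices of $U$ at which two vertices of $\sigma$ have strictly opposite signs. Let $F_\sigma$ contain those at which all its vertices are nonpositive. Let $T_\sigma$ be the range of an interior point of $\sigma$. Then $F_\sigma\subseteq T_\sigma\subseteq F_\sigma\cup U_\sigma$. The same inclusions hold for the range of any point of $\sigma$ with no zero on $U$.

Fix $\gamma\in(0,1)$ and a large constant $C$. Put $\rho=\lceil n^\gamma\rceil$ and $s=\lceil C\rho\log n\rceil$. A range *passes* if, for every $u\in[\rho]$, it is within distance $C\bar Lt/u$ of a member of $\mathcal L_u$. The algorithm permits one failure along each branch, which covers the values of $t\lambda$ omitted by Proposition 1.

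**Algorithm 1** Exact MCD by pruned subdivision

**Require:** Data in general position, a cardinality $h$, and $\gamma\in(0,1)$.
**Ensure:** An optimal subset for (1).

Call Process$(\varnothing,[n],0)$ and return the best subset evaluated. The procedure Process$(F,U,\mathit{flag})$ is as follows.

1. Stop unless $|F|\le h\le|F|+|U|$.
2. If $|U|<s$, evaluate $\det Z_{F\cup T}$ for every range $T$ of $U$ with $|T|=h-|F|$, and stop.
3. Draw a uniformly random $s$-subset of $U$ and triangulate its arrangement. Repeat until every simplex has $|U_\sigma|\le|U|/\rho$.
4. Compute $\mathcal L_1,\dots,\mathcal L_\rho$.
5. For each simplex $\sigma$ such that $T_\sigma$ passes, call Process$(F\cup F_\sigma,U_\sigma,\mathit{flag})$.
6. If $\mathit{flag}=0$, call Process$(F\cup F_\sigma,U_\sigma,1)$ for each remaining simplex.

The set $F$ is represented by $Z_F$ and pointers to the sets added along the branch. Its indices are listed only for the final output.

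**Theorem 1** (Exact optimization)**.** *Fix $d\ge2$ and $\varepsilon>0$. After the perturbation of Lemma 1, Algorithm 1 always returns an optimal subset. For sufficiently small $\gamma$, its expected bit complexity is*

$$n^{d(d+3)/2-1+\varepsilon}\,L^{O(1)}.$$

Short lists alone do not bound the number of recursive calls, because many simplices can lie near one listed set. The next subsection shows that lists at all scales do bound it.

### 3.2 A zone bound from covering numbers

A family of ranges *marks* a cell of the arrangement of $R$ if one of its members has the signs of that cell on $R$.

**Proposition 2** (Zone bound)**.** *Fix $\gamma>0$, and let $D<s\le t$ and $A\ge1$. Suppose that, for every $u\in[s]$, a family $\mathcal F$ of ranges of $U$ is covered by at most $Au^p$ balls of radius $At/u$. For a uniformly random $s$-subset of $U$, the expected sum of the numbers of vertices of the marked cells is $O\big((A\log t)^{O(1)}s^{p+\gamma}\big)$.*

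*Proof.* For a family $\mathcal G$ of ranges and a random $u$-subset, let $c(\mathcal G,u)$ be the expected number of marked cells. Let $e(\mathcal G,u)$ be the expected sum of their numbers of vertices. For real $x$, put

$$\psi(\mathcal G,x)=\max\big(\{1\}\cup\{c(\mathcal G,u)/u^p:1\le u\le x\}\big).$$

**Step 1. From cells to vertices.** Following [8, 9], we show that

$$e(\mathcal G,u)=O(u^p\log^pt)\,\psi(\mathcal G,u),\qquad u>D.\tag{8}$$

Call a face *popular* if all its incident cells are marked. For $|R|=u$ and $1\le j\le D$, let $g_j(R)$ count the pairs consisting of a popular $j$-face and one of its edges. Every such face has at most twice as many vertices as edges.

A generic equator meets at most $2\binom up$ edges. Identify each open hemisphere with $\mathbb R^D$ by central projection, and choose a generic height function. Charge every other popular edge to the cell spanned by the $D$ upward directions at its lower endpoint. That cell is incident to the edge and is therefore marked. The endpoint is its unique lowest point in the hemisphere. Hence $g_1(R)$ is at most $2\binom up$ plus $2D$ times the number of marked cells.

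Now let $j\ge2$ and $u\ge D+2$. Fix $i\in R$, and consider the counted pairs whose edge is not contained in hyperplane $i$. Deleting that hyperplane maps each of them to a pair counted by $g_j(R\setminus\{i\})$. An image has at most two preimages. If it has two, hyperplane $i$ cuts its face into two popular faces and also cuts its edge. The two cuts are a popular $(j-1)$-face and one of its vertices, and together with $i$ they determine the image. Each edge lies on exactly $p$ hyperplanes, so summation over $i$ gives

$$(u-p)\,g_j(R)\le\sum_{i\in R}g_j(R\setminus\{i\})+2D\,g_{j-1}(R).$$

For $\bar g_j(u)=\mathbb E\,g_j(R)/\binom up$, this becomes

$$\bar g_j(u)\le\bar g_j(u-1)+\frac{2D}{u-p}\,\bar g_{j-1}(u).$$

We have $\bar g_1(u)=O(\psi(\mathcal G,u))$ and $\bar g_j(D+1)=O(1)$. Induction gives $\bar g_j(u)=O(\log^{j-1}t)\,\psi(\mathcal G,u)$. The case $j=D$ proves (8).

**Step 2. Passing to a nearby family.** Put $\Lambda=C'A\log t$, with $C'$ a large constant. Let $(D+1)\Lambda\le u\le s$ and $u'=\lfloor u/\Lambda\rfloor$. Choose $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le Au^p$ such that every member of $\mathcal F$ is within distance $2At/u$ of $\mathcal G$. We show that

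$$c(\mathcal F,u)=O(\Lambda^D)\,e(\mathcal G,u')+1.\tag{9}$$

A vertex *conflicts* with a range at $i$ if their signs at $i$ are strictly opposite. Put $m=\Lambda t/(4u)$. Let $V$ be the set of vertices of the arrangement of $U$ that have at most $m$ conflicts with some member of $\mathcal G$.

Fix a vertex in $V$. With probability $\Omega((u'/t)^D)$, a random $u'$-subset contains its $D$ defining indices and none of these conflicts, since $mu'/t\le1/4$. The vertex then belongs to a cell marked by $\mathcal G$. Hence $|V|=O((t/u')^D)\,e(\mathcal G,u')$.

There are $t^{O(1)}$ pairs of a vertex and a range. Except with probability $t^{O(1)}e^{-\Lambda/8}$, a random $u$-subset contains a conflict of every pair with more than $m/2$ conflicts. In that event, every vertex of a cell marked by $\mathcal F$ belongs to $V$, because $m/2+2At/u\le m$. The exceptional event contributes at most one to the expectation. Thus $c(\mathcal F,u)\le2^D(u/t)^D|V|+1$, which proves (9).

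**Step 3. Iteration over scales.** Let $K=s^{\gamma/p}$. For $w\ge u/K$, we have $c(\mathcal G,w)/w^p\le|\mathcal G|/w^p\le AK^p$. For $w<u/K$, we use $\mathcal G\subseteq\mathcal F$. Together these give $\psi(\mathcal G,u')\le AK^p+\psi(\mathcal F,u/K)$.

For $u<(D+1)\Lambda$, the bound $c(\mathcal F,u)=O(u^D)$ gives $c(\mathcal F,u)/u^p=O(\Lambda)$. Combining this with (8) and (9), we obtain

$$\psi(\mathcal F,x)\le\Lambda^{O(1)}\big(K^p+\psi(\mathcal F,x/K)\big),\qquad x\le s.$$

After $\lceil p/\gamma\rceil+1$ iterations, the argument is below one. Hence $\psi(\mathcal F,s)\le\Lambda^{O(1)}s^\gamma$. Applying (8) to $\mathcal F$ completes the proof. □

### 3.3 Proof of Theorem 1

**Step 1. Correctness.** Subtract a small constant from $Q^\star$ to obtain a polynomial $Q$ that is negative on $S^\star$ and positive on all other data points. In a subproblem containing $S^\star$, follow a closed simplex $\sigma$ containing a positive multiple of $Q$. The child subproblem contains $S^\star$, and $T_\sigma$ is within distance $t/\rho$ of $S^\star\cap U$.

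By Proposition 1, $T_\sigma$ passes unless $c_0<t\lambda<c_0\rho$. Since $t$ decreases by a factor of at least $\rho$ at each level, this exception occurs at most once along the branch. The branch therefore reaches line 2, where $S^\star$ is evaluated. This holds for every outcome of the random choices.

**Step 2. Expected work.** The arrangement of $U$ has $O(t^{2D})$ pairs of vertices. With probability at least $1/2$, the sample in line 3 contains an index of opposite sign for every pair that has more than $t/(\rho(D+1)^2)$ such indices. Two vertices of one cell have no opposite signs on the sample, so line 3 then accepts it. Conditioning on acceptance at most doubles the expectation of any nonnegative quantity.

The family of all passing ranges does not depend on the sample. It satisfies the hypothesis of Proposition 2 with $A=\tilde O(1)$, using $\mathcal L_\rho$ for $\rho<u\le s$. Thus line 5 makes $\tilde O(\rho^{p+\gamma})$ calls in expectation. Line 6 makes $\tilde O(\rho^{p+1})$ calls and is used at most once along a branch.

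A subproblem at depth $l$ has $t\le n/\rho^l$, and it exists only if $\rho^l\le n$. Hence $l\le1/\gamma$, and the expected number of subproblems at depth $l$ is $\tilde O(\rho^{1+(p+\gamma)l})$. It follows that

$$\mathbb E\sum_{\text{subproblems}}(1+t)^p=\tilde O(n^{p+2\gamma}).\tag{10}$$

Each subproblem takes $\tilde O((1+t)\rho^{C''})$ expected bit operations, where $C''$ depends only on $d$. Choosing $\gamma<\varepsilon/(C''+2)$ proves the theorem. □

## 4 A matching lower bound

We use the following assumption on formulas in conjunctive normal form (CNF).

**Hypothesis 1** (Wide clauses)**.** *There is no $c<1$ for which a bounded-error algorithm decides, in time $O(2^{cN})$, the satisfiability of CNF formulas with $N$ variables and at most $N/\log^2N$ literals per clause.*

This is a formally stronger version of the unbounded-width hypothesis of Cygan et al. [14]. If it fails, Schuler's width reduction [15] gives an exponential improvement over exhaustive search for all CNF formulas with polynomially many clauses. The recently reported refutations of the exponential time hypothesis concern fixed width [16]. We know of no algorithm that contradicts Hypothesis 1.

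**Theorem 2** (Optimality of the exponent)**.** *Fix $d\ge2$ and a rational $\varepsilon\in(0,1)$. Suppose that a bounded-error algorithm finds a feasible subset with $v(S)\le(1+n^{-2})v^\star$ in time $O(n^{p-\varepsilon})$ on instances with $L=O(\log n)$ and $h=\lfloor(n+d+1)/2\rfloor$. Then the formulas in Hypothesis 1 can be decided in time $2^{(1-\varepsilon/(2p))N+o(N)}$.*

For uniformly distributed mass, all ellipsoids of one volume have the same objective value. We place this mass on rays and collect it into atoms. An ellipsoid then pays a penalty unless it crosses every ray near a permitted position. The permitted positions encode the clauses.

Auxiliary symbols are defined afresh in this section. Put $\alpha=\varepsilon/(2p^2)$, $K=\lceil3/\alpha\rceil$, and $\delta=2^{-\lceil\alpha N\rceil}$. Assume that $N$ is large and that the clauses are distinct and nonempty. There are $2^{o(N)}$ clauses.

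### 4.1 A flat objective

Let $\theta=(W,\mu)$ range over the $p$-dimensional manifold defined by $W\succ0$, $\det W=1$, and $\mu\in\mathbb R^d$. Put $q_\theta(x)=(x-\mu)^\top W(x-\mu)$. The arithmetic–geometric mean inequality gives

$$\sum_{i\in S}\big(1-q_\theta(\boldsymbol v_i)\big)\le|S|\big(1-d\,v(S)\big).\tag{11}$$

If $C_S\succ0$, equality holds at $\theta_S=(v(S)C_S^{-1},\mu_S)$.

Call $\theta$ *close* if it is within $C_2\delta$ of $\theta_0=(I,0)$, where $C_2$ is a large constant. For a unit vector $u$ and $\xi\ge-1$, put

$$x(u,\xi)=(1+\xi)^{1/d}u,\qquad g_\theta(u,\xi)=1-q_\theta(x(u,\xi)).$$

For close $\theta$, the function $g_\theta(u,\cdot)$ has one zero $\xi_\theta(u)=O(\delta)$. Near $\xi=0$, its derivative lies in $[-3/d,-1/d]$ and its second derivative is bounded. Define $G_\theta(u)=\int_{-1}^{\xi_\theta(u)}g_\theta(u,\xi)\,d\xi$.

The ellipsoid $q_\theta\le1$ is a volume-preserving affine image of the unit ball. Integration in polar coordinates therefore gives, for uniform $u$,

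$$\mathbb E\,\xi_\theta(u)=0,\qquad\mathbb E\,G_\theta(u)=\frac2{d+2}.\tag{12}$$

Both $\xi_\theta(u)$ and $G_\theta(u)$ are analytic functions of the three quantities $u^\top(W-I)u$, $u^\top W\mu$, and $\mu^\top W\mu$, each of which is $O(\delta)$. By Taylor's theorem, both are uniformly within $O(\delta^{K+1})$ of polynomials in $u$ of degree at most $2K$.

For $w\in\mathbb Z^{d-1}$, define a unit vector and an integer by

$$u(w)=\frac{(2w,\ |w|^2-1)}{|w|^2+1},\qquad b(w)=(|w|^2+1)^{2K}.$$

The derivative of $\xi_\theta(u)$ at $\theta_0$ in the direction $(\dot W,\dot\mu)$ is $d(u^\top\dot\mu-u^\top\dot Wu/2)$. If it vanishes at all $u(w)$, it vanishes on the sphere, and the direction is zero. We can thus fix *anchors* $w_1,\dots,w_p\in\mathbb Z^{d-1}$ for which $\theta\mapsto(\xi_\theta(u(w_i)))_{i\in[p]}$ is a local diffeomorphism at $\theta_0$.

### 4.2 Construction of the instances

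**Residues.** Divide the variables into $p$ nearly equal groups. Divide each group into blocks of $\beta=\lceil\log_2N\rceil$ variables, allowing one shorter block. Give the blocks distinct primes in $(2^\beta,2^{\beta+2})$. The prime number theorem supplies enough primes.

An integer $a$ *encodes* an assignment to a block with prime $\pi$ through the last binary digits of $a\bmod\pi$. Let $\Pi=2^{N/p+o(N)}$ be the largest product of the primes of one group. By the Chinese remainder theorem, every assignment to a group is encoded by an integer in $[0,\Pi)$.

For a clause $\chi$, let $\Pi_\chi=2^{o(N)}$ be the product of the primes of the blocks that it meets. Choose $w_\chi\in\{0,\dots,\Pi_\chi-1\}^{d-1}$ such that

$$w_\chi\equiv w_i\pmod\pi\tag{13}$$

whenever $\chi$ meets a block of group $i$ with prime $\pi$. The *test points* are the points $w_\chi$, one for each clause, and the points of the grid $\{0,\dots,4K\}^{d-1}$. Each test point $w$ receives its own *test ray* with direction $u(w)$.

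**Weights.** We add constantly many auxiliary rays. Writing $u_j$ for the directions of all rays, we choose positive rational weights $\omega_j\ge2^{-o(N)}$ such that

$$\sum_j\omega_jf(u_j)=\mathbb Ef(u)\qquad\text{whenever }\deg f\le2K.\tag{14}$$

To see that this is possible, note that rational points are dense in the sphere. A polynomial that is nonnegative at all of them, and not identically zero on the sphere, has positive mean. By separation, the functional $\mathbb E$ is interior to the cone generated by evaluations at finitely many rational points. These are the auxiliary directions.

Give every ray the weight $c/J$, where $J$ is the number of rays and $c$ is a small rational constant. The remaining functional stays in this cone. A rational linear program of constant size supplies the additional auxiliary weights.

**Scales.** Choose an integer $M=2^{o(N)}$ that bounds every $\Pi_\chi$, every $1/\omega_j$, and $N(1+|w|^2)^{2Kd}$ for every test point $w$. Put

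$$\kappa=\frac\delta{M\Pi},\qquad n_0=\frac{M^5}\kappa=2^{(1/p+\alpha)N+o(N)}.$$

Then $n_0$ is an integer, $\delta\le M^{-10}$, and $\delta^K\le\kappa^2$. For close $\theta$, the Taylor approximation gives a real polynomial $P_\theta$ in $w$, of degree at most $4K$, such that

$$\big|b(w)\,\xi_\theta(u(w))/\kappa-P_\theta(w)\big|\le M^{-5}\tag{15}$$

at all test points and anchors.

**Offsets.** The coefficients of $P_\theta$ depend nonlinearly on $\theta$ and need not be integers. There are only constantly many of them, so we can guess their fractional parts. An *offset* is a polynomial $P_0$ of degree at most $4K$ with coefficients in $M^{-5}\mathbb Z\cap[0,1)$. There are $M^{O(1)}$ offsets, and we build one point set for each.

Let $o_i$ be an integer nearest to $P_0(w_i)$. On a grid ray, every integer is *allowed*. On the ray of a clause $\chi$, an integer $a$ is allowed if $\chi$ is satisfied when each block of group $i$ receives the assignment encoded by $a+o_i$. The allowed integers form a nonempty periodic set with period at most $M$.

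**Points.** On test ray $j$, with test point $w$, take the numbers

$$\kappa\,(a+P_0(w))/b(w)\in[-\delta,\delta],\qquad a\text{ allowed},$$

and round them to multiples of $1/(n_0\omega_j)\le\kappa M^{-4}$. These are the *cuts* of the ray. On an auxiliary ray, the cuts are all such multiples in $[-\delta,\delta]$. Consecutive cuts differ by at most $2\kappa M$, and the extreme cuts are within $2\kappa M$ of $\pm\delta$. For consecutive cuts $\xi<\xi'$, create $n_0\omega_j(\xi'-\xi)$ copies of $x(u_j,(\xi+\xi')/2)$.

Next consider the measure that places mass $n_0\omega_j\,d\xi$ at $x(u_j,\xi)$, for $\xi$ between $-1$ and the first cut of ray $j$. Its total mass is an integer. By (14), its mean is $O(\delta)$ and its covariance is $I/(d+2)+O(\delta)$.

Distribute that many points as evenly as possible over the $2d$ points at distance $\sqrt{d/(d+2)}$ from the origin on the coordinate axes. Apply an affine map within $O(\delta)$ of the identity to match the mean and covariance exactly. These points form the *core*.

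The construction has $n_0(1+\delta+o(\delta))$ points. We consider every integer $h$ with $|h-n_0|\le M^7$. Any subset $S$ of such a size differs from the core in $O(\delta n_0)$ points of bounded norm. Hence $C_S=I/(d+2)+O(\delta)$, and $\theta_S$ is close.

### 4.3 Proof of Theorem 2

Define

$$\mathcal E(\theta)=\frac2{d+2}-\frac1{n_0}\sum_i\big(1-q_\theta(\boldsymbol v_i)\big)_+,\qquad\mathcal D(S)=\frac2{d+2}-\frac{|S|}{n_0}\big(1-d\,v(S)\big).$$

For fixed $h$, minimizing $\mathcal D(S)$ is problem (1). By (11),

$$\mathcal E(\theta_S)\le\mathcal D(S),\qquad\mathcal D(\{i:q_\theta(\boldsymbol v_i)<1\})\le\mathcal E(\theta).\tag{16}$$

**Lemma 3** (Penalty formula)**.** *Let $\theta$ be close, and let $e_j$ be the distance from $\xi_\theta(u_j)$ to the nearest cut on ray $j$. Then*

$$\frac1{2d}\sum_j\omega_je_j^2-O(\kappa^2M^{-8})\le\mathcal E(\theta)\le\frac3{2d}\sum_j\omega_je_j^2+O(\kappa^2M^{-8}).$$

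*Proof.* The quadratic $1-q_\theta$ is positive on the core. Its sum over the core therefore equals its integral against the measure that the core replaces. On each ray, the positive terms form an initial segment, so their sum is the largest partial sum. The midpoint rule gives

$$\frac1{n_0}\sum_i\big(1-q_\theta(\boldsymbol v_i)\big)_+=\sum_j\omega_j\max_{\text{cuts }\xi}\int_{-1}^\xi g_\theta(u_j,\zeta)\,d\zeta+O(\delta\kappa^2M^2).$$

By the derivative bounds, the $j$th maximum is smaller than $G_\theta(u_j)$ by an amount between $e_j^2/(2d)$ and $3e_j^2/(2d)$. Finally, (12), (14), and the Taylor approximation give $\sum_j\omega_jG_\theta(u_j)=2/(d+2)+O(\delta^{K+1})$. Both errors are $O(\kappa^2M^{-8})$. □

*Proof of Theorem 2.* **Step 1. Satisfiable formulas.** Let $a_1,\dots,a_p\in[0,\Pi)$ encode a satisfying assignment. By the choice of anchors, there is $\theta=\theta_0+O(\delta/M)$ with

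$$\xi_\theta(u(w_i))=\kappa a_i/b(w_i),\qquad i\in[p].$$

Round the coefficients of $P_\theta$ down to multiples of $M^{-5}$. Write the result as $P+P_0$, where $P$ has integer coefficients and $P_0$ is an offset. We use the point set for this offset.

By (15), $a_i=P(w_i)+P_0(w_i)+o(1)$, so $a_i=P(w_i)+o_i$. By (13), $P(w_\chi)+o_i\equiv a_i$ modulo the prime of each block of group $i$ that meets $\chi$. Thus $P(w)$ is allowed on every test ray.

The rounding changes $P_\theta$ by at most $M^{-4}$ at each test point, and $|\xi_\theta|<\delta/2$. Hence $e_j\le3\kappa M^{-4}$ on all rays. For $S=\{i:q_\theta(\boldsymbol v_i)<1\}$, Lemma 3 and (16) give

$$\mathcal D(S)\le\mathcal E(\theta)=O(\kappa^2M^{-8}).\tag{17}$$

By (12) and (14),

$$|S|=n_0\sum_j\omega_j\big(1+\xi_\theta(u_j)\big)+O(n_0\kappa M)=n_0+O(M^6).$$

This is one of the cardinalities considered.

**Step 2. Decoding.** Suppose that, for some offset and some considered cardinality, a subset satisfies

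$$\mathcal D(S)\le\kappa^2M^{-7}/(3d).\tag{18}$$

Apply Lemma 3 and (16) to $\theta=\theta_S$. Since $\omega_j\ge1/M$, every ray has $e_j\le\kappa M^{-3}$. By (15), $P_\theta(w)-P_0(w)$ is within $3M^{-2}$ of an allowed integer at every test point.

Let $\widetilde P$ interpolate these integers on the grid, with degree at most $4K$ in each variable. By Newton's formula, $\widetilde P$ is an integer combination of products of binomial coefficients of order at most $4K$. It is therefore integer-valued and preserves congruences modulo primes larger than $4K$.

The absolute values of the Lagrange coefficients at $w_\chi$ sum to at most $M$. Hence $|P_\theta-P_0-\widetilde P|\le3/M$ at $w_\chi$, and $\widetilde P(w_\chi)$ is the allowed integer found there. By (13), the assignment encoded by the integers $\widetilde P(w_i)+o_i$ satisfies every clause.

**Step 3. Integer data and padding.** Round all coordinates to multiples of $n_0^{-3}$. This changes each feasible $v(S)$ by $O(n_0^{-3})$, since its covariance matrix is uniformly well conditioned. Scale the data to integers.

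For each $h$, add points $G(i,i^2,\dots,i^d)^\top$, $i=1,2,\dots$, until there are $n=2h-d-1$ points. A feasible subset that uses an added point contains either $d+1$ added points or all $2d$ core locations. In both cases it contains a simplex of volume $\Omega(G)$, so $\det Z_S=\Omega(G^2)$ by Cauchy–Binet. For a suitable $G=n^{O(1)}$, no such subset is within a factor of two of optimal. Now $h=\lfloor(n+d+1)/2\rfloor$ and $L=O(\log n)$.

Rounding and approximation change $\mathcal D$ by $O(n_0^{-2})=O(\kappa^2M^{-10})$. The assumed algorithm therefore distinguishes (17) from the failure of (18). We run it $O(N)$ times on each of the $M^{O(1)}$ instances. Each instance can be built in time $n_02^{o(N)}$. The total time is

$$2^{(1/p+\alpha)(p-\varepsilon)N+o(N)}\le2^{(1-\varepsilon/(2p))N+o(N)}.\qquad\square$$

## 5 The number of local optima

The locally optimal subsets are the possible outputs of Hawkins's exchange algorithm [4]. The preceding arguments determine their worst-case exponent without Hypothesis 1.

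**Theorem 3** (Local optima)**.** *Fix $d\ge2$ and $\varepsilon>0$. Every instance in general position has at most $n^{p+\varepsilon}L^{O(1)}$ locally optimal subsets. For infinitely many $n$, some instance in general position with $L=O(\log n)$ has at least $n^{p-\varepsilon}$.*

*Proof.* **Step 1. Upper bound.** Let $S^\star$ be locally optimal. Separation by an ellipsoid and Step 1 of Section 2.4 require only local optimality. The argument in Section 3.3 therefore shows that every run of Algorithm 1 reaches a subproblem containing $S^\star$ with either $t<s$ or $t\lambda\le c_0$.

In the first case, $S^\star\cap U$ is one of $O(s^D)$ ranges. In the second, apply Steps 2–5 of Section 2.4 with $u=t$, $m=1$, and $R=U$. Lemma 2 holds with $X=\varnothing$. Thus $S^\star\cap U$ is either the set listed in Step 2 or exactly the range of $Q_2$. In the latter event, it is determined by one of $\tilde O(t^p)$ orders and the membership of at most $d$ zeros of $\ell$.

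Summing over subproblems and using (10) with small $\gamma$ proves the bound.

**Step 2. Lower bound.** We may take $\varepsilon<1$ rational. Apply Section 4.2 to the formula with $N$ variables and no clauses. For each assignment, Step 1 of Section 4.3 supplies $\theta$, $P_0$, $P$, and $S$. At least $2^{N-o(N)}$ assignments share the same $P_0$ and $h=|S|$. Their polynomials $P$ are distinct, because $P(w_i)+o_i=a_i$.

Round the points as before and apply Lemma 1 with a sufficiently large $G=n^{O(1)}$. The resulting instance is in general position and has $L=O(\log n)$. Up to scaling, its objective values differ from the original ones by $O(n_0^{-3})$.

Starting from each $S$, make improving exchanges in this instance until a local optimum is reached. Measured in the unrounded data, every visited subset $S'$ satisfies (18), so it has a decoded polynomial $\widetilde P$. One exchange moves $\theta_{S'}$ by $O(1/n_0)=o(\kappa)$. It therefore preserves the integers read on the grid, and hence $\widetilde P$.

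It remains to identify $\widetilde P$ at the start. By (16), (17), and Lemma 3,

$$\sum_{i\in S}\big(q_\theta(\boldsymbol v_i)-q_{\theta_S}(\boldsymbol v_i)\big)\le n_0\big(\mathcal E(\theta)-\mathcal E(\theta_S)\big)=O(n_0\kappa^2M^{-8}).$$

Let $r_1,\dots,r_d$ be the eigenvalues of $WC_S/v(S)$, whose product is one. The left side equals

$$h\,v(S)\sum_{l=1}^d(r_l-1-\log r_l)+h(\mu-\mu_S)^\top W(\mu-\mu_S)=\Omega\big(h\,|\theta-\theta_S|^2\big).$$

Thus $|\theta-\theta_S|=o(\kappa)$ and $\widetilde P=P$. The local optima reached are distinct. Since $n=2^{(1/p+\alpha)N+o(N)}$, there are at least $n^{p-\varepsilon}$ of them. □

## 6 Conclusion and research directions

In every fixed dimension $d\ge2$, the MCD problem can be solved with running-time exponent arbitrarily close to $d(d+3)/2-1$. No smaller exponent is possible under Hypothesis 1. The same exponent describes the largest number of local optima unconditionally.

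Algorithm 1 is randomized, has large constants, and depends polynomially on $L$ with a degree that grows as $\varepsilon$ decreases. The $O(n^D)$ arithmetic bound of Wang and Xie [1] is deterministic and independent of $L$. It would be useful to combine those properties with the exponent $p$. Another direction is to use the exchange inequality (3) and the margin of Lemma 2 as pruning rules in practical branch-and-bound methods.

## References

[1] J. Wang and W. Xie. Computing the minimum covariance determinant. Preprint.

[2] P. J. Rousseeuw. Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, volume B, pages 283–297. Reidel, 1985.

[3] M. Hubert, M. Debruyne, and P. J. Rousseeuw. Minimum covariance determinant and extensions. *WIREs Computational Statistics*, 10:e1421, 2018.

[4] D. M. Hawkins. The feasible solution algorithm for the minimum covariance determinant estimator in multivariate data. *Computational Statistics & Data Analysis*, 17:197–210, 1994.

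[5] P. J. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 41:212–223, 1999.

[6] T. Bernholt and P. Fischer. The complexity of computing the MCD-estimator. *Theoretical Computer Science*, 326:383–398, 2004.

[7] B. Leroux and L. Rademacher. Algebraic $k$-sets and generally neighborly embeddings. arXiv:1912.03875, 2021.

[8] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22:418–429, 1993.

[9] B. Aronov, M. Pellegrini, and M. Sharir. On the zone of a surface in a hyperplane arrangement. *Discrete & Computational Geometry*, 9:177–186, 1993.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[11] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete & Computational Geometry*, 36:593–607, 2006.

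[12] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of the Fifth ACM Symposium on Theory of Computing*, pages 1–9, 1973.

[13] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*, 50:203–208, 1995.

[14] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3):41, 2016.

[15] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54:40–44, 2005.

[16] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
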